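# STABILITY ANALYSIS OF ADAPTIVE BLIND SOURCE SEPARATION, ONE COEFFICIENT AT A TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Amari, Chen and Cichocki found a necessary and sufficient condition for the separating solution of the averaged natural gradient algorithm to be linearly stable. The sources are independent with zero mean, and the averaged update is assumed to be differentiable under the expectation sign. This note gives a simpler proof of their theorem. If a single coefficient of the separated system is changed, at most one pair of outputs becomes dependent. This observation gives the block structure of the linearized equation without calculation, and only three scalar expectations remain to be evaluated. No loss function, Hessian, or sum over sources is needed. Two examples treat a discontinuous activation function and a boundary case of the condition.

**Key words:** Blind source separation, Linear stability, Natural gradient, Independent component analysis (ICA).

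# 1 Introduction

An adaptive separating network receives linear mixtures of independent signals and adjusts its weights to make its outputs independent again. Learning rules for this purpose go back to Jutten and Herault (1991). A widely used one is the natural, or relative, gradient rule (Cichocki et al., 1994; Amari et al., 1996; Cardoso and Laheld, 1996). A suitably scaled separating matrix is an equilibrium of this rule, but it need not be stable. Amari, Chen and Cichocki (1997, Theorem 1) characterized its linear stability, for any number of sources, by three families of inequalities.

The earlier proofs known to us follow two routes. The original one calculates the Hessian of a loss function and tests it for positive definiteness; see Ablin et al. (2018) for a compact form of that calculation. The shorter route linearizes the averaged update directly (Cardoso and Laheld, 1996; Cardoso, 2000; Isomura and Toyoizumi, 2016). Forré (2026, Theorem 7.20) gives a rigorous version of it in discrete time. Both routes perturb all the coefficients together. They obtain sums over the sources, containing the mixed moments $E[\dot\varphi_i(s_i)s_js_l]$ of the sources $s_i$ and the activation functions $\varphi_i$. They then sort the terms according to which indices coincide, and find that only blocks of size one and two survive.

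The present note removes both the expansion and the sorting. We change one coefficient at a time and ask which outputs still have no source in common. Their cross-moments remain exactly zero, so the blocks are known before anything is differentiated. Moreover, a block *triangular* form already determines the eigenvalues, so the effect of cross-talk on the output scales need not be calculated.

The theorem and its two-by-two blocks belong to the works cited above. The vanishing of cross-moments for independent outputs is also classical: it underlies the rule of Jutten and Herault and the estimating functions of Amari and Cardoso (1997). It is normally used to show that the separating solution is an equilibrium. Our contribution is to apply it at the perturbed points too, where it does most of the stability analysis.

Throughout, bold letters stand for vectors and matrices, $T$ for transposition, and $E$ for expectation. The derivative of $\varphi_i$ is $\dot\varphi_i$. The matrix $\mathbf U_{ij}$ has a 1 in position $(i,j)$ and zeros elsewhere.

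# 2 Problem Formulation

Let $\mathbf s=[s_1,\dots,s_m]^T$, $m\ge2$, have independent components with zero mean and finite variance. They need not be symmetric or have densities. The observation is $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A$ nonsingular, and the output is $\mathbf y=\mathbf W\mathbf x$. With $\boldsymbol\varphi(\mathbf y)=[\varphi_1(y_1),\dots,\varphi_m(y_m)]^T$ and a learning rate $\mu(t)>0$, the averaged learning equation is

$$
\frac{d\mathbf W}{dt}=\mu(t)\,E\big[\mathbf I-\boldsymbol\varphi(\mathbf y)\mathbf y^T\big]\mathbf W. \tag{2.1}
$$

We number and scale the sources so that the separating equilibrium under study is $\mathbf W=\mathbf A^{-1}$. Its normalization is

$$
E[\varphi_i(s_i)s_i]=1. \tag{2.2}
$$

The stability conditions involve the parameters

$$
\sigma_i^2=E[s_i^2],\qquad k_i=E[\dot\varphi_i(s_i)],\qquad m_i=E[\dot\varphi_i(s_i)s_i^2]. \tag{2.3}
$$

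By (2.2), $\sigma_i^2>0$.

Following Cardoso and Laheld (1996), we use the global matrix $\mathbf C=\mathbf W\mathbf A$, so that $\mathbf y=\mathbf C\mathbf s$. This linear change of variables preserves the eigenvalues of the linearization. After $\mu$ is absorbed into the time variable, (2.1) becomes

$$
\frac{d\mathbf C}{dt}=[\mathbf I-\mathbf F(\mathbf C)]\,\mathbf C,\qquad f_{ab}(\mathbf C)=E[\varphi_a(y_a)y_b]. \tag{2.4}
$$

We state explicitly the regularity that the original analysis uses tacitly.

**Assumption (R).** The expectations defining $\mathbf F$ exist and are finite near $\mathbf I$, and $\mathbf F$ is differentiable at $\mathbf I$. The parameters (2.3) are finite, and differentiation under the expectation is valid in

$$
\frac{d}{d\varepsilon}E[\varphi_i(s_i+\varepsilon s_j)s_j]\Big|_{\varepsilon=0}=E[\dot\varphi_i(s_i)s_j^2]\qquad\text{for all } i,j. \tag{2.5}
$$

For instance, suppose that each $\varphi_i$ is continuously differentiable, that $|\dot\varphi_i(u)|\le K(1+|u|^q)$ for some $q\ge0$, and that the sources have finite absolute moments of order $q+2$. For $\mathbf C$ near $\mathbf I$, the integrands and their derivatives are then bounded by a multiple of $1+\|\mathbf s\|^{q+2}$. By dominated convergence, (R) holds and $\mathbf F$ is continuously differentiable. This covers the power functions and the hyperbolic tangent considered by Amari, Chen and Cichocki.

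# 3 Stability of the learning algorithm

Every output has zero mean. Hence, for $a\ne b$,

$$
f_{ab}(\mathbf C)=0\quad\text{whenever } y_a \text{ and } y_b \text{ have no source in common}, \tag{3.1}
$$

since such outputs are independent. Together with (2.2), this gives $\mathbf F(\mathbf I)=\mathbf I$. The linearization of (2.4) in $\mathbf X=\mathbf C-\mathbf I$ is therefore

$$
\frac{d\mathbf X}{dt}=-L\mathbf X, \tag{3.2}
$$

where the linear operator $L$ is the derivative of $\mathbf F$ at $\mathbf I$. As in Amari, Chen and Cichocki (1997, Section 5), the equilibrium is called *stable* when every eigenvalue of $-L$ has negative real part.

**Theorem 1** (Amari, Chen and Cichocki). In the setting of Section 2, including (R), the separating solution is a stable equilibrium of (2.1) if and only if

$$
m_i+1>0,\qquad k_i>0,\qquad \sigma_i^2\sigma_j^2k_ik_j>1 \tag{3.3}
$$

for all $i$ and all $j\ne i$.

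**Proof.** We find $L\mathbf U_{ij}$ by taking $\mathbf C=\mathbf I+\varepsilon\mathbf U_{ij}$. Then $y_i=s_i+\varepsilon s_j$, and every other output equals its own source.

If $i=j$, no two outputs share a source. By (3.1), the only entry of $\mathbf F$ that can change is

$$
f_{ii}=(1+\varepsilon)E[\varphi_i(s_i+\varepsilon s_i)s_i]=1+(m_i+1)\varepsilon+o(\varepsilon). \tag{3.4}
$$

If $i\ne j$, only $y_i$ and $y_j$ share a source. By (3.1), the only off-diagonal entries that can change are

$$
f_{ij}=E[\varphi_i(s_i+\varepsilon s_j)s_j]=k_i\sigma_j^2\,\varepsilon+o(\varepsilon), \tag{3.5}
$$

$$
f_{ji}=E[\varphi_j(s_j)(s_i+\varepsilon s_j)]=\varepsilon. \tag{3.6}
$$

These values come from (2.2) and (2.5). Thus

$$
L\mathbf U_{ii}=(m_i+1)\mathbf U_{ii},\qquad
L\mathbf U_{ij}=k_i\sigma_j^2\,\mathbf U_{ij}+\mathbf U_{ji}+(\text{a diagonal matrix})\quad(i\ne j).
$$

List the $\mathbf U_{ii}$ first, followed by the pairs $\mathbf U_{ij},\mathbf U_{ji}$ with $i<j$. In this basis $L$ is block triangular, so its eigenvalues are the numbers $m_i+1$ and the eigenvalues of the blocks

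$$
\begin{bmatrix}k_i\sigma_j^2&1\\ 1&k_j\sigma_i^2\end{bmatrix}. \tag{3.7}
$$

A symmetric two-by-two matrix has real eigenvalues, and both are positive exactly when its diagonal entries and its determinant are positive. This gives (3.3). $\blacksquare$

When $\mathbf F$ is continuously differentiable near $\mathbf I$, the theorem also characterizes local exponential stability of the nonlinear equation (2.4). Indeed, an equilibrium of a continuously differentiable autonomous system is locally exponentially stable if and only if all eigenvalues of its Jacobian have negative real parts (Khalil, 2002, Corollary 4.3).

# 4 Illustrative examples

The proof above is complete without this section. The first example shows that the argument does not depend on the smoothness of $\varphi_i$. The second shows why the meaning of "stable" matters.

### Example 1

Let $\varphi_i(u)=\operatorname{sgn}u$. Suppose that the sources have bounded continuous densities $p_i$, and are normalized by $E|s_i|=1$. The functions

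$$
g_i(u)=E[\operatorname{sgn}(s_i+u)],\qquad h_i(u)=E[\operatorname{sgn}(s_i+u)s_i]
$$

have the continuous derivatives $2p_i(-u)$ and $-2u\,p_i(-u)$, respectively.

For $\mathbf C$ near $\mathbf I$, put $z_i=y_i/c_{ii}-s_i$, which is independent of $s_i$. Then $E[\operatorname{sgn}(y_i)s_l]$ equals $E[g_i(z_i)s_l]$ for $l\ne i$, and $E[h_i(z_i)]$ for $l=i$. Since the variances are finite, dominated convergence shows that these expectations are continuously differentiable in $\mathbf C$. So is $\mathbf F=E[\boldsymbol\varphi(\mathbf y)\mathbf s^T]\mathbf C^T$.

The proof of Theorem 1 used (2.5) only to evaluate (3.4) and (3.5). These now read

$$
f_{ii}=1+\varepsilon,\qquad f_{ij}=E[g_i(\varepsilon s_j)s_j]=2p_i(0)\sigma_j^2\,\varepsilon+o(\varepsilon).
$$

The same proof therefore applies, with $0$ in place of $m_i$ and $2p_i(0)$ in place of $k_i$. The separating solution is stable if and only if

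$$
4\sigma_i^2\sigma_j^2\,p_i(0)p_j(0)>1\qquad\text{for all } i\ne j. \tag{4.1}
$$

This agrees with the customary formal substitution $\dot\varphi_i=2\delta$.

### Example 2

Take two independent sources, each equal to $\pm1$ with probability $1/2$, and let

$$
\varphi_1(u)=\varphi_2(u)=u+\psi(u),\qquad \psi(u)=u(u^2-1)^3.
$$

Then (2.2) and (R) hold, and $\sigma_i^2=k_i=m_i=1$. The last condition of (3.3) fails, with equality. We show that $\mathbf I$ is nevertheless asymptotically stable for (2.4).

First, $\mathbf I$ is an isolated equilibrium. For $\mathbf C=\mathbf I+\mathbf X$ we have

$$
\mathbf F=\mathbf C\mathbf C^T+E[\boldsymbol\psi(\mathbf y)\mathbf y^T],\qquad \psi(y_i)=O(\|\mathbf X\|^3).
$$

If $\mathbf F=\mathbf I$ and $\mathbf X$ is small, then $\mathbf X+\mathbf X^T=O(\|\mathbf X\|^2)$. Hence $\mathbf X=\theta(\mathbf U_{12}-\mathbf U_{21})+O(\theta^2)$, where $\theta=x_{12}$. Up to $O(\theta^2)$, we then have $y_1^2-1=2\theta s_1s_2$ and $y_2^2-1=-2\theta s_1s_2$. Therefore

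$$
0=f_{12}-f_{21}=16\theta^3+O(\theta^4),
$$

which forces $\theta=0$ and $\mathbf X=\mathbf 0$.

Next, consider the usual loss function, shifted to vanish at $\mathbf I$:

$$
V(\mathbf C)=\Big[\tfrac12\operatorname{tr}(\mathbf C\mathbf C^T)-\log|\det\mathbf C|-1\Big]+\tfrac18\sum_{i=1}^2E\big[(y_i^2-1)^4\big].
$$

The first bracket is the sum of $(d^2-1)/2-\log d$ over the singular values $d$ of $\mathbf C$. It is nonnegative and vanishes only for orthogonal $\mathbf C$. The last term is nonnegative, and equals $\frac14\sin^4 2\alpha$ at the rotation through $\alpha$. Thus $\mathbf I$ is a strict local minimum of $V$.

Differentiation gives $dV=\operatorname{tr}[(\mathbf F-\mathbf I)^Td\mathbf C\,\mathbf C^{-1}]$. Along (2.4), it follows that $dV/dt=-\|\mathbf F-\mathbf I\|^2$ in the Frobenius norm. This is negative in a punctured neighborhood of $\mathbf I$, so $\mathbf I$ is asymptotically stable by Lyapunov's theorem.

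Thus, in the setting of Section 2, which admits discrete sources, the "only if" part of Theorem 1 cannot be extended to mere asymptotic stability.

# 5 Conclusions

Under the differentiability assumption (R), we have proved the Amari–Chen–Cichocki criterion for linear stability of the averaged natural gradient rule, in both directions and for any number $m\ge2$ of independent zero-mean sources. The conditions involve only single sources and pairs because one coefficient can link only two outputs. Once this is noticed, the whole calculation consists of (3.4)–(3.6).

# References

[1] P. Ablin, J.-F. Cardoso and A. Gramfort (2018), Faster independent component analysis by preconditioning with Hessian approximations, *IEEE Trans. on Signal Processing*, **66**, 4040–4049; arXiv:1706.08171.

[2] S. Amari and J.-F. Cardoso (1997), Blind source separation: semiparametric statistical approach, *IEEE Trans. on Signal Processing*, **45**, 2692–2700.

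[3] S. Amari, T.-P. Chen and A. Cichocki (1997), Stability analysis of adaptive blind source separation. Published as: Stability analysis of learning algorithms for blind source separation, *Neural Networks*, **10**, 1345–1351.

[4] S. Amari, A. Cichocki and H. H. Yang (1996), A new learning algorithm for blind signal separation, *Advances in Neural Information Processing Systems*, **8**, 757–763.

[5] J.-F. Cardoso (2000), On the stability of source separation algorithms, *Journal of VLSI Signal Processing*, **26**, 7–14.

[6] J.-F. Cardoso and B. Laheld (1996), Equivariant adaptive source separation, *IEEE Trans. on Signal Processing*, **44**, 3017–3030.

[7] A. Cichocki, R. Unbehauen and E. Rummert (1994), Robust learning algorithm for blind separation of signals, *Electronics Letters*, **30**, 1386–1387.

[8] P. Forré (2026), Foundations of independent component analysis, arXiv:2608.13229.

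[9] T. Isomura and T. Toyoizumi (2016), A local learning rule for independent component analysis, *Scientific Reports*, **6**, 28073, Supplementary Information.

[10] C. Jutten and J. Herault (1991), Blind separation of sources, Part I: An adaptive algorithm based on neuromimetic architecture, *Signal Processing*, **24**, 1–10.

[11] H. K. Khalil (2002), *Nonlinear Systems*, 3rd ed., Prentice Hall.
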